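\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\lo}{\underline{x}}
\newcommand{\up}{\overline{x}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\begin{document}
\title{\huge Interval Passing over Weighted Graphs Attains the Optimal Threshold for Verifiable Recovery of Non-Negative Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the best possible performance of interval passing (IP), the node-based algorithm that extends the Luby--Mitzenmacher verification rules to upper and lower bounds on a non-negative signal. Recovery means that the bounds converge to the signal in exact arithmetic; the convergence is then geometric. The edge weights are known to have no influence on whether the bounds meet after finitely many iterations. We show that they are decisive for convergence. On every sensing graph, sufficiently spread generic weights make IP recover every signal that is the only non-negative solution of the measurement equations. On an explicit dense matrix, IP recovers all non-negative $k$-sparse signals from $2k+1$ measurements, and it recovers as many supports of each size as any matrix of the same dimensions can determine uniquely. For i.i.d.\ supports of density $\alpha$, we construct graphs, with degrees and weights bounded independently of the signal dimension $n$, on which IP succeeds with any number of measurements per element above $2\alpha/(1+\alpha)$. The recovery takes $O(n)$ operations for a fixed relative accuracy and is stable under bounded noise. Below this rate, no algorithm that avoids false verification on all non-negative signals can succeed. Our weights are very large, and we prove that for sparse signals and low-degree graphs this is unavoidable.
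\end{abstract}

\section{Introduction}
In noiseless compressed sensing, a signal $\bs{x}\in\mathbb{R}^n$ with $k$ non-zero elements is to be reconstructed from $m<n$ measurements $\bs{y}=\bs{G}\bs{x}$. The \emph{sensing matrix} $\bs{G}$ is the weighted biadjacency matrix of the \emph{sensing graph}. Schemes are compared through their \emph{compression ratio} $r_c\triangleq n/m$ and their \emph{oversampling ratio} $r_o\triangleq m/k$.

Node-based verification-based algorithms are among the simplest decoders for this problem. The two standard ones are called LM \cite{LM05} and SBB \cite{SBB06}. Eftekhari, Heidarzadeh, Banihashemi and Lambadaris \cite{EHBL11} gave a density evolution analysis of both over biregular graphs. It yields the \emph{success threshold}, the largest density $\alpha$ of non-zero elements that can be recovered as $n\to\infty$. At $r_c=2$, their best thresholds are $0.1702$ for LM and $0.2574$ for SBB. Their work raises three questions. How far can the threshold be raised by designing the graph? Can false verification be excluded without assuming a continuous distribution for the signal or the weights? Can the sensitivity to noise be removed?

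For non-negative signals, the LM rules have a well-known extension called \emph{interval passing} (IP) \cite{LMPDK08,CSW10,RDVD12}. It is node-based too, and it keeps a valid lower and upper bound on each element. We say that IP \emph{recovers} $\bs{x}$ if these bounds converge to $\bs{x}$. We say that $\bs{x}$ is \emph{verifiable} if no other non-negative vector has the same measurements. An algorithm that never certifies a wrong answer, whatever the non-negative input, can succeed only on verifiable signals. We answer the three questions for IP.
\begin{enumerate}
\item On every graph, with sufficiently spread generic weights, IP recovers all verifiable signals (Theorem~\ref{thm:any}).
\item On an explicit $m\times n$ matrix, IP recovers as many supports of each size as are verifiable for any real $m\times n$ matrix. These include all supports of size less than $m/2$ (Theorem~\ref{thm:finite}).
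\item For i.i.d.\ supports, the optimal success threshold of IP, and of verifiable recovery in general, is
\begin{equation}\label{eq:threshold}
\alpha^*=\frac{1}{2r_c-1}
\end{equation}
for every $r_c>1$. It is approached with degrees and weights that do not grow with $n$, with linear complexity, and with stability under bounded noise (Theorem~\ref{thm:asym}).
\item To keep $r_o$ and the variable degrees bounded as $k/n\to0$, it is necessary and sufficient that the logarithm of the range of the weights grow as a power of $n/k$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}).
\end{enumerate}
All results concern non-negative signals and exact arithmetic. The limit \eqref{eq:threshold} does not bind SBB, whose equal-check rule is valid only for generic values.

\section{Previous Works and Motivation}
The thresholds of verification algorithms have been improved numerically, by irregular degree distributions \cite{EBL12} and by spatial coupling \cite{KP10}. For LM over biregular graphs of fixed variable degree, $r_o$ is unbounded as $\alpha\to0$ \cite{ZP12}. For IP, Chandar, Shah and Wornell \cite{CSW10} proved recovery from $O(k\log(n/k))$ measurements over expanders with unit weights.

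In this literature the weights are regarded as immaterial. For LM and SBB, they serve only to prevent false verification \cite{EHBL11}. For IP, Yakimenka and Rosnes \cite[Theorem~1]{YR18} showed that the set of bounds which are exact at a given iteration depends only on the positions of the non-zero entries of $\bs{G}$ and $\bs{x}$. Our starting point is that this does not extend to the limit. Take three measurements that give element $u$ the weights $4^{u}$, $4^{-u}$ and $1$, and let $x_v$ be the only non-zero element. If the lower bound on $x_v$ has error $e$, then the first two measurements give $x_u\le4^{-|u-v|}e$ for all $u\neq v$. The third then reduces the error to at most $2e/3$. With unit weights on the same graph, the three measurements would be identical and $v$ could not be located.

The benchmark that we aim for is classical. Donoho and Tanner \cite{DT05a} identified sparse non-negative recovery with the face structure of a polytope. They noted that cyclic polytopes give recovery from $2k+1$ measurements by linear programming. The converse parts of Theorems~\ref{thm:finite} and~\ref{thm:asym} follow from this viewpoint and McMullen's upper bound theorem \cite{McM70}, and we claim no novelty for them. Our contribution is that the unmodified IP algorithm meets this benchmark. Decoders that use a prior distribution, and give no certificate, can work with fewer measurements \cite{DJM13}.

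Several tools are borrowed. Replacing linear inequalities by comparisons of dominant terms is the basic idea of tropical convexity, where feasibility is decided by a min-max iteration \cite{AGG12} and cyclic polytopes have been studied \cite{AGK11}. The matching argument in Theorem~\ref{thm:asym} follows \cite{FMSSW07,CSW10}. Hashing into bins and peeling, used in Theorem~\ref{thm:upper}, is standard; see, e.g., \cite{BJCC12}.

\section{Background}
\subsection{Sensing Graphs and Inputs}
The sensing graph has a set $V=\{1,\dots,n\}$ of variable nodes and a set $C$ of $m$ check nodes. Nodes $c\in C$ and $u\in V$ are neighbors if the entry $g_{cu}$ of $\bs{G}$ is non-zero. We write $N(u)$ for the set of neighbors of $u$, and $\bs{g}_u$ for column $u$. Whenever IP is run, the weights are positive and no variable node is isolated. Inequalities between vectors hold elementwise, and $\bs{x}_A$ is the restriction of $\bs{x}$ to $A\subseteq V$.

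The input is a vector $\bs{x}\ge0$ whose non-zero values are arbitrary. A \emph{random support of density $\alpha$} contains each variable node independently with probability $\alpha$.

\subsection{Verifiable Signals}
Let $\bs{G}$ be any real matrix. A signal with support $S$ is verifiable if and only if no non-zero vector in the kernel of $\bs{G}$ is non-negative outside $S$. Verifiability is thus a property of $S$, and it passes to subsets. Tucker's theorem of the alternative gives the following standard form.

\begin{fact}\label{fact:dual}
A set $S$ is verifiable if and only if the columns $\bs{g}_u$, $u\in S$, are linearly independent and some $\bs{\lambda}\in\mathbb{R}^m$ satisfies $\bs{\lambda}^T\bs{g}_u=0$ for $u\in S$ and $\bs{\lambda}^T\bs{g}_u>0$ for $u\notin S$.
\end{fact}

Split $S\subseteq V$ into maximal runs of consecutive integers. Let $o(S)$ be the number of runs that have odd length and contain neither $1$ nor $n$, and put
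\[
\kappa(S)\triangleq|S|+o(S).
\]
For $2\le d<n$, the \emph{cyclic polytope} is the convex hull of the points $(u,u^2,\dots,u^d)$, $u\in V$.

\begin{fact}[Gale \cite{Gale63}, Shephard \cite{She68}]\label{fact:gale}
A non-empty set $S$ is the vertex set of a proper face of the cyclic polytope if and only if $\kappa(S)\le d$. All proper faces are simplices. In particular, every $S$ with $\kappa(S)\le d$ lies in a set $S'$ with $|S'|=d$ and $o(S')=0$.
\end{fact}

\begin{fact}[McMullen \cite{McM70}]\label{fact:ubt}
In each dimension, a $d$-dimensional polytope with at most $n$ vertices has at most as many faces as the cyclic polytope.
\end{fact}

\section{Message-Passing Description of the IP Algorithm}
\subsection{Definitions and Setup}
Starting from $\lo_u^{(0)}=0$, iteration $\ell\ge0$ consists of two rounds:
\begin{align}
\up_u^{(\ell)}&=\min_{c\in N(u)}\frac{y_c-\sum_{v\ne u}g_{cv}\lo_v^{(\ell)}}{g_{cu}},\label{eq:up}\\
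\lo_u^{(\ell+1)}&=\max\Big\{0,\max_{c\in N(u)}\frac{y_c-\sum_{v\ne u}g_{cv}\up_v^{(\ell)}}{g_{cu}}\Big\}.\label{eq:lo}
\end{align}
Up to scheduling, this is the algorithm of \cite{CSW10,RDVD12,YR18}. In each round a check node can send one residual to all its neighbors, which then add back their own terms. The cost of an iteration is therefore linear in the number of edges. The zero check node rule of LM is a special case of \eqref{eq:up}, and the degree one check node rule is a special case of \eqref{eq:up} and \eqref{eq:lo} together.

For noisy measurements $\bs{y}=\bs{G}\bs{x}+\bs{z}$ with known bounds $|z_c|\le\sigma_c$, we replace $y_c$ by $y_c+\sigma_c$ in \eqref{eq:up} and by $y_c-\sigma_c$ in \eqref{eq:lo}. Noise is considered only in Theorem~\ref{thm:asym}.

By induction, every non-negative vector consistent with the measurements lies between the two bounds at all times. Hence there is no false verification, and every recovered signal is verifiable.

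\subsection{A Criterion for Recovery}
Let $\bs{e}^{(\ell)}=\bs{x}-\bs{\lo}^{(\ell)}$ and $\bs{f}^{(\ell)}=\bs{\up}^{(\ell)}-\bs{x}$ be the two error vectors. For $\bs{e}\ge0$, define
\[
F(\bs{e})_u\triangleq\min_{c\in N(u)}\sum_{v\ne u}\frac{g_{cv}}{g_{cu}}\,e_v ,
\]
and let $F^2=F\circ F$. The map $F$ is monotone, Lipschitz and positively homogeneous. Without noise, $\bs{e}^{(0)}=\bs{x}$ and
\begin{equation}\label{eq:rec}
\bs{f}^{(\ell)}=F(\bs{e}^{(\ell)}),\qquad
\bs{e}^{(\ell+1)}=\min\{\bs{x},F^2(\bs{e}^{(\ell)})\}.
\end{equation}
The sequence $\bs{e}^{(\ell)}$ is non-increasing, and IP recovers $\bs{x}$ exactly when its limit is zero.

A \emph{certificate} for a set $S$, with rate $\theta<1$, is a vector $\bs{p}\ge0$ with support $S$ such that $F^2(\bs{p})\le\theta\bs{p}$ on $S$.

\begin{lemma}\label{lem:cert}
If $S$ has a certificate with rate $\theta$, then IP recovers every signal supported within $S$, with errors $O(\theta^\ell)$. Conversely, if IP recovers a signal with support $S$, then $S$ has a certificate.
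\end{lemma}

\begin{proof}
If $\bs{x}\le\beta\bs{p}$, then \eqref{eq:rec} gives $\bs{e}^{(\ell)}\le\beta\theta^\ell\bs{p}$ by induction.

For the converse, we may assume $S\neq\emptyset$. Let $T(\bs{p})$ equal $F^2(\bs{p})$ on $S$ and zero elsewhere, and let $\bs{1}_S$ be the indicator vector of $S$. For each $\varepsilon>0$, Brouwer's theorem gives a probability vector $\bs{p}$ on $S$ and a number $\mu$ with $T(\bs{p})+\varepsilon\bs{1}_S=\mu\bs{p}$. If $\mu\le1$ for some $\varepsilon$, then $\bs{p}$ is a certificate. Otherwise, a limit as $\varepsilon\to0$ gives $\bs{p}\ne0$ with $T(\bs{p})\ge\bs{p}$. Scale it so that $\bs{p}\le\bs{x}$. Then $\bs{e}^{(\ell)}\ge\bs{p}$ for all $\ell$, and $\bs{x}$ is not recovered.
\end{proof}

Recovery thus depends only on the support, and we may say that IP recovers a set $S$.

\section{Analysis Framework}
We first show that suitable weights close the gap between IP and verifiability on any graph. We then find an optimal matrix at every finite length, and use it as a component of sparse graphs. Finally, we study how large the weights have to be.

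\subsection{Arbitrary Sensing Graphs}
Call real numbers $w_{cu}$ on the edges of a graph \emph{generic} if their alternating sum around every cycle is non-zero. This holds with probability one if they are i.i.d.\ with a continuous distribution.

\begin{theorem}\label{thm:any}
Fix a sensing graph and generic numbers $w_{cu}$. There is an $R_0$, depending on both, such that for all $R\ge R_0$, IP with the weights $g_{cu}=R^{w_{cu}}$ recovers a signal $\bs{x}\ge0$ if and only if $\bs{x}$ is verifiable.
\end{theorem}

\begin{proof}
Let $S$ be verifiable, with $\bs{\lambda}$ as in Fact~\ref{fact:dual}. All conditions on $R$ below depend only on the graph and on the $w_{cu}$. We choose a check node $c^+(u)$ for the upper bound of each $u\in V$, and a check node $c^-(u)$ for the lower bound of each $u\in S$.

Let $V_1$ be the set of variable nodes that have a neighbor $c$ with $\lambda_c\ne0$. For $u\in V_1$, put
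\[
t_{cu}=\frac{|\lambda_c|g_{cu}}{\sum_{c'}|\lambda_{c'}|g_{c'u}}\le1 .
\]
The terms with $\lambda_{c'}>0$ make up at least half of the denominator. If $u\in S$, so do the terms with $\lambda_{c'}<0$. We can therefore choose $c^+(u)$ with $\lambda_c>0$ and, for $u\in S$, $c^-(u)$ with $\lambda_c<0$, both with $t_{cu}\ge1/(2m)$.

The set $V_0=V\setminus V_1$ lies in $S$, so its columns are independent. Hence its nodes can be matched to distinct neighbors. Take such a matching with the largest sum of the $w_{cu}$, and let $c^+(u)=c^-(u)$ be the partner of $u\in V_0$.

Form a directed graph with vertices $u^+$ for $u\in V$ and $u^-$ for $u\in S$. For $c=c^{\pm}(u)$ and each neighbor $v\ne u$ of $c$, draw an arc of weight $g_{cv}/g_{cu}$ from $u^\pm$ to $v^\mp$, if the latter vertex exists. The product of the weights along a directed cycle is $R^\delta$, where $\delta$ lies in a finite set that does not depend on $R$. We claim that $\delta<0$ when $R$ is large. No arc leads from $V_1$ to $V_0$, so there are two cases.

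Suppose the cycle lies over $V_0$. After the signs are dropped, it splits into cycles $u_1,\dots,u_j$ of distinct variable nodes. Giving the partner of $u_i$ to $u_{i+1}$, for all $i$ modulo $j$, produces another matching. So the exponent of each piece is at most zero. It is also an alternating sum around a cycle of the sensing graph, so it is negative.

Suppose the cycle lies over $V_1$. It defines a closed walk $u_1,c_1,u_2,c_2,\dots$ in the sensing graph, with $c_i=c^\pm(u_i)$, and
\[
R^\delta=\prod_i\frac{t_{c_iu_{i+1}}}{t_{c_iu_i}} .
\]
There are at most $2n$ factors. If $\delta\ge0$, every edge of the walk thus has $(2m)^{-2n}\le t_{cu}\le1$. Moreover, $u_{i+1}\ne u_i$, and $c_{i+1}\ne c_i$ because $\bs{\lambda}$ has opposite signs at these two nodes. So the edges of the walk contain a cycle of the sensing graph. The alternating product of the $t_{cu}$ around that cycle lies between $(2m)^{-2n^2}$ and $(2m)^{2n^2}$. It also equals $R$ raised to a non-zero alternating sum of the $w_{cu}$. This is impossible for large $R$, and the claim follows.

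Let $\bs{M}$ be the weighted adjacency matrix of the directed graph. The non-leading coefficients of its characteristic polynomial are signed sums of products of cycle weights. For large $R$, its spectral radius is therefore less than one. The vector $\bs{q}=\sum_{j\ge0}\bs{M}^j\bs{1}$ is then positive and satisfies $\bs{M}\bs{q}<\bs{q}$. Let $\bs{q}^+$ and $\bs{q}^-$ be its two parts, the second extended by zero outside $S$. Then $F(\bs{q}^-)<\bs{q}^+$ on $V$ and $F(\bs{q}^+)<\bs{q}^-$ on $S$. Hence $\bs{q}^-$ is a certificate, and Lemma~\ref{lem:cert} applies.
\end{proof}

\subsection{An Optimal Matrix at Every Length}

\begin{theorem}\label{thm:finite}
Let $3\le m<n$.

(i) For the matrix
\begin{equation}\label{eq:vdm}
g_{cu}=(17m)^{cu},\qquad 0\le c\le m-1,\quad 1\le u\le n,
\end{equation}
IP recovers $S$ if and only if $\kappa(S)<m$. Every such $S$ lies in a set that has a certificate with rate $1-1/(2m)$.

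(ii) For every real $m\times n$ matrix and every $k$, the number of verifiable sets of size $k$ is at most the number of sets of size $k$ with $\kappa(S)<m$.
\end{theorem}

Since $\kappa(S)\le2|S|$, IP recovers all non-negative $k$-sparse signals from $2k+1$ measurements.

\begin{proof}
(i) Let $\kappa(S)<m$ and $R=17m$. By Fact~\ref{fact:gale}, $S$ lies in a set $S'=\{v_1<\dots<v_{m-1}\}$ with $o(S')=0$. Put $v_0=-\infty$ and $v_m=+\infty$.

Scaling a row of $\bs{G}$ leaves $F$ unchanged, and scaling a column only rescales one coordinate of a certificate. We may therefore replace \eqref{eq:vdm} by
\[
\tilde g_{cu}=R^{\,h_c(u)-\max_{c'}h_{c'}(u)},\qquad h_c(u)=\sum_{i=1}^{c}(u-v_i).
\]
Since $h_c(u)-h_{c-1}(u)=u-v_c$, we have $\tilde g_{cu}=1$ exactly when $v_c\le u\le v_{c+1}$. Also, $\tilde g_{cu}\le R^{u-v_c}$ for $u<v_c$, and $\tilde g_{cu}\le R^{v_{c+1}-u}$ for $u>v_{c+1}$. In each row, the entries different from one thus add up to at most
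\[
\eta=\frac{2}{R-1}\le\frac{1}{8m}.
\]

Because $o(S')=0$, the index $c$ with $v_c<u<v_{c+1}$ has the same parity for all $u\notin S'$. Call the rows of the other parity \emph{clean}. A clean row $c$ has unit entries only at $v_c$ and $v_{c+1}$. Define $p_u=0$ outside $S'$, and
\[
p_{v_j}=\begin{cases} j&\text{if row $j-1$ is clean,}\\ m-j&\text{if row $j$ is clean.}\end{cases}
\]
Every column has a unit entry, and every row has at most two unit entries in $S'$. Hence $F(\bs{p})_u\le2m+m\eta\le3m$ for all $u$.

Suppose that row $j-1$ is clean. Using this row,
\[
F^2(\bs{p})_{v_j}\le F(\bs{p})_{v_{j-1}}+3m\eta ,
\]
where the first term is absent if $j=1$. If $j\ge2$, row $j-2$ gives
\[
F(\bs{p})_{v_{j-1}}\le(j-2)+m\eta ,
\]
because $p_{v_{j-2}}=j-2$ whenever $j\ge3$. In all cases,
\[
F^2(\bs{p})_{v_j}\le j-1+4m\eta\le j-\tfrac12\le\Big(1-\frac1{2m}\Big)p_{v_j}.
\]
If row $j$ is clean, the same computation applies with rows $j$ and $j+1$, and with $m-j$ in place of $j$. So $\bs{p}$ is a certificate for $S'$. The ``only if'' statement follows from (ii) by counting.

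(ii) Assume that some set is verifiable. Then so is the empty set. The conditions of Fact~\ref{fact:dual} survive a small perturbation of $\bs{G}$, since $\bs{\lambda}$ can be projected onto the orthogonal complement of the perturbed columns in $S$. We may thus assume that any $m$ columns are independent. Fact~\ref{fact:dual} for the empty set lets us scale the columns by positive factors into one hyperplane $\{\bs{g}:\bs{\lambda}^T\bs{g}=1\}$. Their convex hull is a polytope of dimension $m-1$ with at most $n$ vertices. By Fact~\ref{fact:dual}, each verifiable set of size $k\ge1$ is the vertex set of a proper face of dimension $k-1$. Facts~\ref{fact:gale} and~\ref{fact:ubt} finish the proof.
\end{proof}

\subsection{Concentration and the Success Threshold}
The matrix \eqref{eq:vdm} is dense, and its entries grow with $n$. Both features can be removed at an arbitrarily small cost in rate.

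\begin{theorem}\label{thm:asym}
Fix $\alpha\in(0,1)$, let $\rho=2\alpha/(1+\alpha)$, and let $0<\epsilon<\min\{\rho,1-\rho\}$. There are constants $K$ and $\theta<1$, depending only on $\alpha$ and $\epsilon$, such that the following hold for all large $n$ and a random support $S$ of density $\alpha$.

(i) For every real matrix with $m\le(\rho-\epsilon)n$, the set $S$ is verifiable with probability at most $e^{-\epsilon^2n/5}$.

(ii) There is a sensing graph with $m\le(\rho+\epsilon)n$, with degrees at most $K$ and weights in $\{1,\dots,K\}$, that has the following property with probability at least $1-e^{-n/K}$. For all $\bs{x}\ge0$, all noise vectors with $|z_c|\le\sigma_c$, and all $\ell$,
\begin{equation}\label{eq:stable}
\|\bs{\up}^{(\ell)}-\bs{\lo}^{(\ell)}\|_1\le K\big(\theta^\ell\|\bs{x}\|_1+\|\bs{x}_{V\setminus S}\|_1+\|\bs{\sigma}\|_1\big).
\end{equation}
\end{theorem}

Solving $\rho=1/r_c$ gives \eqref{eq:threshold}, and the optimal oversampling ratio is $2/(1+\alpha)$. For a noiseless signal supported on $S$, the number of iterations needed for a given relative accuracy does not depend on $n$. If the signal is also known to be integer-valued, rounding makes the recovery exact after $O(\log(2+\|\bs{x}\|_1))$ iterations.

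\begin{proof}
Extend $S$ to an i.i.d.\ subset of all the integers. A maximal run of odd length starts at a given position with probability
\[
(1-\alpha)^2(\alpha+\alpha^3+\cdots)=\frac{\alpha(1-\alpha)}{1+\alpha}=\rho-\alpha .
\]
All but at most two of the odd runs that start in $V$ are counted by $o(S)$. Hence $\rho n-2\le\mathbf{E}[\kappa(S)]\le\rho n$. Changing one element changes $\kappa$ by at most $3$. By McDiarmid's inequality, $\kappa(S)$ exceeds its mean by $s$ with probability at most $e^{-2s^2/(9n)}$, and the same holds for falling short by $s$. Part (i) now follows from Theorem~\ref{thm:finite}(ii), after adding zero rows if $m<3$.

For (ii), we use two groups of check nodes.

\emph{Expander checks.} Let $M=\lfloor\epsilon n/32\rfloor$. Take eight sets of $M$ check nodes, and join each variable node to a uniformly random node of each set, with weight one. If $s$ variable nodes have fewer than $6s$ neighbors, then at least $2s$ of their $8s$ choices repeat an earlier choice. The probability that this happens for some set of size $s$ is at most
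\[
\binom ns2^{8s}\Big(\frac sM\Big)^{2s}\le\Big(\frac{256\,e\,ns}{M^2}\Big)^s .
\]
For a small constant $\delta=\delta(\epsilon)>0$, the sum over $1\le s\le\delta n$ is less than one. So we can fix a graph in which every set of $s\le\delta n$ variable nodes has at least $6s$ neighbors. Split its check nodes into nodes of degree at most $\lceil n/M\rceil$. This preserves the expansion and leaves at most $16M\le\epsilon n/2$ check nodes.

\emph{Block checks.} Form $\lfloor n/B\rfloor$ disjoint blocks of $B$ variable nodes. Measure each block by the matrix \eqref{eq:vdm} with $m_0=\lceil(\rho+\epsilon/4)B\rceil$ rows. Call a block \emph{good} if the part of $S$ in it has $\kappa<m_0$. We choose the constant $B$ so large that $3\le m_0\le(\rho+\epsilon/2)B$ and a block is good with probability at least $1-\delta/2$. Let $U$ be the set of variable nodes outside the good blocks. By Hoeffding's inequality, $|U|\le\delta n$ except with exponentially small probability. We assume this from now on.

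With noise, $0\le\bs{e}^{(\ell)}\le\bs{x}$ and $\bs{f}^{(\ell)}\ge0$. For each $c\in N(u)$,
\begin{equation}\label{eq:noisy}
g_{cu}f_u^{(\ell)}\le\sum_{v\ne u}g_{cv}e_v^{(\ell)}+2\sigma_c ,
\end{equation}
and the same inequality bounds $\bs{e}^{(\ell+1)}$ in terms of $\bs{f}^{(\ell)}$. Put $\theta=1-1/(2m_0)$, and let $\Xi_\ell$ be the sum in parentheses in \eqref{eq:stable}. The implied constants below depend only on $\alpha$ and $\epsilon$.

Consider a good block. Let $F_0$ be the map $F$ of its own $m_0$ checks, and take $S'$ and $\bs{p}$ from Theorem~\ref{thm:finite}(i). Only finitely many such certificates are needed. Let $\xi$ be the sum of $\sigma_c$ over these checks, plus the sum of $x_u$ over the nodes of the block outside $S$. Let $\beta_\ell$ be the least number with $\bs{e}^{(\ell)}\le\beta_\ell\bs{p}$ on $S'$. On the rest of the block, $e^{(\ell)}_u\le x_u\le\xi$. Since $F_0$ is monotone and Lipschitz, \eqref{eq:noisy} gives
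\begin{align*}
\bs{f}^{(\ell)}&\le\beta_\ell F_0(\bs{p})+O(\xi),\\
\bs{e}^{(\ell+1)}&\le\beta_\ell F_0^2(\bs{p})+O(\xi)
\end{align*}
on the block. Thus $\beta_{\ell+1}\le\theta\beta_\ell+O(\xi)$. Also, $\beta_0$ is at most a constant times the $\ell_1$ norm of the signal in the block. Summing over the good blocks,
\begin{equation}\label{eq:good}
\|\bs{e}^{(\ell)}_{V\setminus U}\|_1+\|\bs{f}^{(\ell)}_{V\setminus U}\|_1=O(\Xi_\ell).
\end{equation}

By expansion and Hall's theorem, each $u\in U$ can be given six of its expander checks, with no check given twice. Add \eqref{eq:noisy} over all these pairs $(c,u)$. A node of $U$ appears on the right at most twice, because six of its eight expander checks are its own. Any other node appears at most eight times. Therefore
\[
6\|\bs{f}^{(\ell)}_U\|_1\le2\|\bs{e}^{(\ell)}_U\|_1+8\|\bs{e}^{(\ell)}_{V\setminus U}\|_1+2\|\bs{\sigma}\|_1 ,
\]
and likewise for $\bs{e}^{(\ell+1)}$ in terms of $\bs{f}^{(\ell)}$. With \eqref{eq:good}, this yields $\|\bs{e}^{(\ell+1)}_U\|_1\le\frac19\|\bs{e}^{(\ell)}_U\|_1+O(\Xi_\ell)$. As $\theta>1/9$, both errors on $U$ have $\ell_1$ norm $O(\Xi_\ell)$. This proves \eqref{eq:stable}.
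\end{proof}

\subsection{Size of the Weights}
The weights in Theorem~\ref{thm:asym} do not depend on $n$, but they grow rapidly as $\alpha\to0$. On low-degree graphs, such growth is forced by the algorithm.

\begin{theorem}\label{thm:lower}
Let all weights lie in $[1,W]$, let all variable degrees be at most $d_v$, and put $\omega=1+\lfloor\log_2W\rfloor$. For $1\le k\le n$, the fraction of the sets of size $k$ that IP recovers is at most
\[
(k/n)^{k/2}\,(K_0d_v\omega)^{2m},
\]
where $K_0$ is an absolute constant. In particular, recovering half of them requires $d_v\omega=\Omega\big((n/k)^{1/(4r_o)}\big)$.
\end{theorem}

\begin{proof}
We give a short description of each recovered set $S$ of size $k$. By Fact~\ref{fact:dual}, we may assume $k\le m$.

\emph{Rounding a certificate.} Let $\bs{p}$ be a certificate for $S$. Put $a_{cu}=\lfloor\log_2g_{cu}\rfloor\in[0,\omega)$ on the edges, and $\pi_v=\lfloor\log_2p_v\rfloor$ for $v\in S$. For an integer $i$, write $i=4\omega j+\bar\imath$ with $0\le\bar\imath<4\omega$. We call $j$ the \emph{level} and $\bar\imath$ the \emph{remainder} of $i$. After multiplying $\bs{p}$ by $2^{2\omega}$ if necessary, the set $S_0=\{v\in S:\bar\pi_v\ge2\omega\}$ has size at most $k/2$. Let $S_1=S\setminus S_0$.

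The level of $v\in S_1$ is that of $\pi_v$. For $c\in N(v)$, the number $a_{cv}+\pi_v$ has the same level, and its remainder is less than $3\omega$. Let $\psi_c$ be the maximum of $a_{cv}+\pi_v$ over the neighbors $v\in S_1$ of $c$, or $-\infty$ if there is none. The level of $c$ is that of $\psi_c$.

For $v\in S_1$, let $c_v$ attain the outer minimum in $F^2(\bs{p})_v$, and put $\tau_v=a_{c_vv}+\pi_v$. At most seven neighbors $u\notin S$ of $c_v$ satisfy
\begin{equation}\label{eq:seven}
a_{c_vu}+\psi_c-a_{cu}\ge\tau_v\quad\text{for all }c\in N(u).
\end{equation}
Indeed, each such $u$ has $g_{c_vu}F(\bs{p})_u\ge2^{\tau_v-1}$, while these terms add up to less than $g_{c_vv}p_v<2^{\tau_v+2}$.

\emph{A search for $S_1$.} List the \emph{records} $(c_v,\bar\tau_v)$, $v\in S_1$, in the order of their check nodes. During the search, call a check node \emph{closed} if all its neighbors in $S_1$ have been found. Call it \emph{active} if it is not closed and all its unfound neighbors in $S_1$ have the level of the check node. A \emph{suspect} of the record $(c_v,\bar\tau_v)$ is an unfound neighbor $u\notin S_0$ of $c_v$ that has no closed neighbor and satisfies
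\[
a_{c_vu}+\bar\psi_c-a_{cu}\ge\bar\tau_v\quad\text{for all active }c\in N(u).
\]
An active check node stays active until it is closed, so the set of suspects can only shrink. Each step takes the first unused record that has at most seven suspects outside $S$, and inspects all its suspects. Those in $S_1$ become found.

We claim that the search finds all of $S_1$. An unfound $v\in S_1$ is always a suspect of its own record, because each active $c\in N(v)$ has the level of $v$, and so $\bar\psi_c\ge a_{cv}+\bar\pi_v$. Its record is therefore unused. Take an unfound $v$ of the lowest level $j$, and a suspect $u\notin S$ of its record. Each $c\in N(u)$ is not closed, so its level is at least $j$. If the level is $j$, then $c$ is active, and the inequality in \eqref{eq:seven} follows from the one for remainders. If the level is higher, then $\psi_c-a_{cu}>4\omega j+3\omega>\tau_v$. Thus $u$ satisfies \eqref{eq:seven}, so the record of $v$ is eligible and the search continues. Once $S_1$ is found, no suspects remain. Hence every record is eventually used, and there are at most $8k$ inspections.

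\emph{The description.} We write down the following items, each with a bound on its number of possible values:
\begin{itemize}
\item the set $S_0$: $\sum_{j\le k/2}\binom nj\le e^k(n/k)^{k/2}$;
\item the remainders $\bar\psi_c$: $(3\omega)^m$;
\item the list of records: $\binom{m+k}{k}(3\omega)^k$;
\item for each check node, the numbers of its found neighbors when it first becomes active or closed, and when it becomes closed: $(2ed_v)^{2m}$, since these $2m$ numbers add up to at most $2md_v$;
\item for each record, its number of suspects when it is used: $2^{9k}$;
\item the outcomes of the inspections: $2^{8k}$.
\end{itemize}
These items allow the search to be replayed without knowing $S$. The state of a check node changes only when one of its neighbors is found, so it can be read from the two counts. The next record is the first unused one whose number of suspects equals the stated number. Indeed, a record with this property already has the suspects it will have when used, so it is eligible. Hence the items determine $S$. The product of the bounds is at most $(n/k)^{k/2}(K_0d_v\omega)^{2m}$, and $\binom nk\ge(n/k)^k$.
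\end{proof}

The exponent $1/(4r_o)$ has the right order.

\begin{theorem}\label{thm:upper}
Let $d\ge1$ be an integer, $1\le k\le n$, and $L=\lceil(n/k)^{1/d}\rceil$. There is a sensing graph with $m\le18(2d+1)k$, variable degree $3(2d+1)$, and integer weights at most $3^{(d+1)L}$, on which IP recovers at least a fraction $1-1/k$ of the sets of size $k$.
\end{theorem}

\begin{proof}
Take three tables of $5k$ bins, and put each variable node in a uniformly random bin of each table. Call $S$ \emph{peelable} if every non-empty subset of $S$ meets some bin in exactly one node. A subset of size $s$ that violates this has $s\ge2$ and occupies at most $s/2$ bins of each table. For one table, this has probability at most $\binom{5k}{\lfloor s/2\rfloor}(\frac{s}{10k})^s\le(\frac{es}{10k})^{s/2}$. So a given set of size $k$ fails to be peelable with probability at most
\[
\sum_{s=2}^k\binom ks\Big(\frac{es}{10k}\Big)^{3s/2}\le\sum_{s=2}^k\Big(0.4\sqrt{s/k}\Big)^s\le\frac1k .
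\]
Fix tables for which at most a fraction $1/k$ of the sets fail. Split the bins into pieces of size at most $\lceil n/k\rceil\le L^d$. This leaves at most $18k$ bins and preserves peelability.

Let $R=3^{d+1}$. In each bin, label the nodes $u$ by distinct points $\bs{b}(u)\in\{1,\dots,L\}^d$. Give the bin $2d+1$ check nodes, with the weights $1$, $R^{b_i(u)}$ and $R^{L-b_i(u)}$ for $1\le i\le d$.

Let $S$ be peelable, and let $\bs{e}$ be the limit of $\bs{e}^{(\ell)}$. By \eqref{eq:rec}, $\bs{e}\le F^2(\bs{e})$ and $\bs{e}$ is supported within $S$. If $\bs{e}\ne0$, some bin meets its support in a single node $v$. For every other node $u$ of this bin, one of the weighted checks gives $F(\bs{e})_u\le R^{-\|\bs{b}(u)-\bs{b}(v)\|_\infty}e_v$. The check with unit weights then gives
\[
F^2(\bs{e})_v\le e_v\sum_{j\ge1}(2j+1)^dR^{-j}\le e_v\sum_{j\ge1}3^{-j}=\frac{e_v}2 ,
\]
a contradiction.
\end{proof}

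\section{Numerical Results}
Table~\ref{tab} compares \eqref{eq:threshold} with reported thresholds of SBB. The biregular values are those of the $(4,5)$, $(4,6)$ and $(4,7)$ graphs in \cite{EBL12} and of the $(3,6)$ graph in \cite{EHBL11}. The irregular values are the best ones in \cite{EBL12}. The last row is computed from the formula; we report no simulations.

\begin{table}[!h]
\caption{Success thresholds for different compression ratios}
\label{tab}
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
$r_c$ & $5/4$ & $3/2$ & $7/4$ & $2$\\
\hline\hline
SBB, biregular & 0.4225 & 0.3387 & 0.2811 & 0.2574\\
\hline
SBB, irregular & 0.5795 & 0.4137 & 0.3369 & 0.3017\\
\hline
IP, optimal & 0.6667 & 0.5000 & 0.4000 & 0.3333\\
\hline
\end{tabular}
\end{table}

At $r_c=2$, the message-based version of SBB reaches about $0.287$ on spatially coupled graphs \cite{KP10}. Linear programming with Gaussian matrices reaches about $0.28$ for non-negative signals \cite{DT05b}.

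The comparison needs two qualifications. First, the assumptions differ: SBB handles signed signals but needs generic values or weights, while IP needs non-negativity and nothing else about the values. Second, the weights in Theorem~\ref{thm:asym}, and with them the noise amplification $K$, are far too large for practical use. The exact threshold of IP for a prescribed, moderate range of weights remains open.

\end{document}
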